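# Minimax Exponential Families for Rare Event Simulation with High-Dimensional Normal Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study importance sampling for a standard normal vector in $\mathbb R^d$ from an exponential family with $N$ arbitrary sufficient statistics, when one family must serve every rotation of an event. Suppose the event is fixed, depends on a fixed number of linear factors, and contains an open cone. As $d\to\infty$, the minimax variance tends to that of crude Monte Carlo if $N=o(d)$, to that of the best mean shift if $d\le N=o(d^2)$, and to that of the best normal density if $d(d+3)/2\le N\le\exp(o(d^{1/4}))$. The exponent $1/4$ is sharp for proper convex events. For events containing two opposite cones, such as series systems, the sharp exponent is $1/2$. For half-spaces we find the minimax relative second moment up to absolute constants, at all levels $t\ge1$ and for all $d\ge2$ and $N\ge Cd^5$. In particular, a sufficiently large fixed bound on the relative error for all half-spaces takes $\exp(\Theta(\sqrt d))$ parameters.

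**Keywords:** rare event simulation, relative error, importance sampling, exponential family, Rényi divergence, high dimension, polynomial approximation.

## 1 Introduction

Let $X$ be a standard normal vector in $\mathbb R^d$ with density $f$, and let $A$ be an event of small probability $p$. Given a Borel statistic $T:\mathbb R^d\to\mathbb R^N$, importance sampling (IS) draws from

$$f_\theta(x)=\frac{e^{\theta\cdot T(x)}f(x)}{m(\theta)},\qquad m(\theta)=E e^{\theta\cdot T(X)},\tag{1}$$

and estimates $p$ by averaging $1_Af/f_\theta$. The choice $T(x)=x$ is the classical exponential twist, here a shift of the mean. Adding the products $x_ix_j$ gives all nondegenerate normal densities, the usual family in the cross-entropy method (Rubinstein and Kroese (2004)). Other statistics might do much better.

In one dimension they do. McLeish (2010) showed that the mean shift has unbounded relative error in the normal tail, while a single statistic that imitates the survivor function has bounded relative error at every level. He then posed the general design problem: choose one $T$ to minimize the worst-case error over a class of events, with $\theta$ tuned to each event. This is problem (9) of his 2008 preprint, where it is left unsolved.

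Most related work analyses a specified sampler. Sadowsky and Bucklew (1990) use mixtures of twists for events with several dominating points, and Glasserman and Wang (1997) show how a single twist can fail on such events. Li, Reimann, Schorlepp and Stadler (2026) and Wang, Katsevich and Tong (2026) control the relative error, after localization, with non-normal densities fitted to the boundary of the event. These densities do not form one family (1). Rauh (2013) studies a minimax problem over exponential families on finite sets, for the Kullback–Leibler divergence. Dimension lower bounds for linear approximation (Ghorbani, Mei, Misiakiewicz and Montanari (2021), Hsu (2025)) concern mean square error. They do not apply directly, because $\theta\cdot T$ has no prescribed target and can be arbitrarily negative outside $A$.

In this paper we solve McLeish's problem for two kinds of rotation-invariant classes. For events of a few linear factors we find the exact limiting value, outside the transitions between ranges of $N$. For half-spaces we find the value up to absolute constants, uniformly in rarity and dimension. To our knowledge these are the first such bounds for arbitrary statistics with $N$ growing. They show that in high dimension the families already in use are minimax, and that the gain available in one dimension has a superpolynomial price.

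## 2 Minimax Divergence, the Number of Parameters and Bounded Relative Error

For a real Borel function $L$ and an event $A$ of probability $p>0$, put

$$M(L;A)=p^{-2}\,E\big[e^{L(X)}\big]\;E\big[e^{-L(X)}1_A(X)\big]\in[1,\infty].\tag{2}$$

When $L=\theta\cdot T$, this is the second moment of the IS estimator divided by $p^2$. One draw has relative error $\sqrt{M-1}$, and $\log M$ is the Rényi divergence of order 2 between the law of $X$ given $A$ and $f_\theta$.

**Definition 1.** For a class $\mathcal H$ of events, let

$$M_T(A)=\inf_{\theta}M(\theta\cdot T;A),\qquad V(N,\mathcal H)=\inf_{T:\mathbb R^d\to\mathbb R^N}\ \sup_{A\in\mathcal H}M_T(A).$$

The statistic $T$ is only required to be Borel.

A *frame* is a $d\times r$ matrix $U$ with orthonormal columns. For a Borel set $B\subset\mathbb R^r$, let $\mathcal H_d(B)$ consist of the events $A_U=\{x:U^\top x\in B\}$. Thus $U^\top X$ is a vector of $r$ risk factors. The parameter $\theta$ may depend on their loadings $U$, but $T$ may not. All these events have probability $p=P(Z\in B)$, where $Z$ is standard normal in $\mathbb R^r$.

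Using (2) in dimension $r$, define

$$G_j(B)=\inf\{M(Q;B):Q\text{ a polynomial of degree at most }j\}.$$

Then $G_0=1/p$ is the value for crude Monte Carlo, $G_1$ for the best mean shift, and $G_2$ for the best normal density.

**Definition 2.** The set $B$ is *wide* if there are a nonempty open subset $\Gamma$ of the unit sphere of $\mathbb R^r$ and a number $s_0$ such that $se\in B$ for all $e\in\Gamma$ and $s\ge s_0$. It is *two-sided* if this holds with $\Gamma=-\Gamma$.

Any set containing an open cone is wide, whatever the vertex of the cone. This includes every nonempty increasing set. Any set containing two half-spaces with different unit normals is two-sided.

**Proposition 1.** *Fix $r$ and a Borel set $B\subset\mathbb R^r$ with $p>0$. Let $N=N_d$ and $V_d=V(N,\mathcal H_d(B))$, and let $d\to\infty$.*

*(a) If $B$ is wide and $N=o(d)$, then $V_d\to G_0(B)$.*

*(b) If $B$ is wide and $d\le N=o(d^2)$, then $V_d\to G_1(B)$.*

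*(c) If $B$ is wide, $N\ge d(d+3)/2$ and $\log N=o(d^{1/4})$, then $V_d\to G_2(B)$. If $B$ is two-sided, $\log N=o(d^{1/2})$ suffices.*

*(d) If $d^{-1/2}\log N\to\infty$, then $V_d\to1$. If $B$ is convex, $d^{-1/4}\log N\to\infty$ suffices.*

*The lower bounds in (a)–(c) use only the upper limits on $N$, and they hold for typical frames. That is, for any statistics $T=T_d$ and any $\varepsilon>0$, a uniformly random frame satisfies $M_T(A_U)\ge G_j(B)-\varepsilon$ with probability tending to one, where $j=0,1,2$ respectively.*

All proofs are in the appendix. If $p<1$ then $G_2>1$, since normal laws cannot converge in total variation to a truncated normal law. So for $p<1$ the exponent $1/4$ is exact for wide convex sets, and $1/2$ is exact for two-sided sets. In (c), statistics beyond the quadratic ones give no asymptotic reduction in variance, even if there are superpolynomially many of them.

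Bounded relative error requires estimates that are uniform as $p\to0$. Let $\mathcal H_{d,t}$ be the class of half-spaces $\{x:u\cdot x>t\}$ with $|u|=1$.

**Notation.** The letters $c,C$ denote positive constants that may change between occurrences. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

**Proposition 2.** *There is an absolute constant $C_0$ such that, for all $d\ge2$, $t\ge1$ and $N\ge C_0d^5$,*

$$V(N,\mathcal H_{d,t})\asymp1+\min\Big\{t,\ \frac{\sqrt Y}{\log N}\Big\},\qquad Y=\min\{t\sqrt d,\ d\}.$$

*The lower bound holds for all $N\ge d$. The upper bound is attained for all $t\ge1$ at once by one smooth statistic $T$.*

For the lower bound in the next result take $t=\sqrt d$. For the upper bound, half-spaces with $t<1$ are handled by $\theta=0$.

**Corollary 1.** *For the class $\mathcal H$ of all half-spaces, and $N\ge C_0d^5$, we have $V(N,\mathcal H)\asymp1+\sqrt d/\log N$. For fixed $K$ above an absolute constant and all large $d$, the least $N$ with $V(N,\mathcal H)\le K$ satisfies $\log N\asymp\sqrt d/K$.*

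The lower bounds rest on the following lemmas. Let $U$ be a uniform frame and $\omega$ an independent uniform unit vector in $\mathbb R^d$. For $|\rho|<1$, write $E_\rho$ for expectation given $U^\top\omega=\rho$. Explicitly, $U$ is uniform and

$$\omega=U\rho+\sqrt{1-|\rho|^2}\,\omega_\perp,$$

where $\omega_\perp$ is a uniform unit vector orthogonal to the columns of $U$. Both $U$ and $\omega$ remain marginally uniform under $E_\rho$.

A *kernel of rank at most $N$* is a function $L(U,\omega)=a(U)\cdot b(\omega)$, where $a,b$ are Borel maps into $\mathbb R^N$. No bounds on $a$ or $b$ are assumed.

**Lemma 1.** *Given $r$ and $\kappa\in(0,1)$, there are $\delta\in(0,1/4)$, $c$ and $C$ with the following property. Let $\Lambda$ be a Borel subset of the ball $|\rho|\le\delta$ that fills at least a fraction $\kappa$ of it. Let $L$ have rank at most $N$, and suppose the average of $E_\rho|L|$ over $\Lambda$ is at most $H\in(0,\infty)$. Let $0<\eta<1/2$ and $k=\log(N/\eta)\le cd$.*

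*Then there is a product set $\mathcal R=\mathcal U\times\mathcal W$, with $P(U\notin\mathcal U)+P(\omega\notin\mathcal W)\le\eta$, such that $L'=L1_{\mathcal R}$ satisfies $|L'|\le He^{Ck}$. Moreover there are polynomials $P_1,P_2$ of degree at most $Ck$ with*

$$\big|E_\rho[(L')^i]-P_i(\rho)\big|\le\eta H^i\qquad(|\rho|\le\delta,\ i=1,2).$$

The proof uses a rescaling in the spirit of Forster (2002), obtained from a regularized version of Maronna's (1976) scatter equation. Razborov and Sherstov (2010) earlier combined such rescaling with polynomial approximation to bound sign-rank.

**Lemma 2.** *Let $B$ be wide and let $h\ge1$ be an integer. There are $c,C$, depending only on $B$ and $h$, with the following property. Let $P$ be a polynomial of degree at most $J$, where $J\ge1$, such that*

$$|P(z)|\le(1+|z|)^h\quad\text{for }z\in B\setminus F,\ |z|\le D,\qquad\text{where }\int_Fe^{|z|}dz\le1 .$$

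*Put $\lambda=J^2/D$, or $\lambda=J/D$ if $B$ is two-sided, and suppose $\lambda\le c$. Then the Taylor polynomial $Q$ of $P$ of degree $h$ at $0$ has coefficients bounded by $C$, and*

$$|P(z)-Q(z)|\le C|z|^h\big(e^{C\lambda|z|}-1\big)\qquad(z\in\mathbb R^r).$$

These lemmas explain the exponents. Averaged over rotations, a family with $N$ parameters acts like a polynomial of degree about $\log N$. A bound on the variance limits this polynomial to quadratic growth on $B$, out to a distance of order $\sqrt d$. On an interval of that length, a polynomial of degree $J$ resolves distances $\sqrt d/J^2$ at an endpoint and $\sqrt d/J$ in the middle. The same distinction governs the approximate degree of symmetric Boolean functions (Paturi (1992)).

**Lemma 3.** *Let $B$ be wide, and let $N$ obey the upper limit in Proposition 1(a), (b) or (c), with $j=0,1,2$ respectively. Along any sequence $d\to\infty$, let $R/\sqrt d\to1$, let $\Omega$ be Borel sets of frames with probabilities bounded away from zero, and let $L$ be kernels of rank at most $N+1$. Then*

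$$\liminf\ E[e^L\mid U\in\Omega]\ E[e^{-L}1_B(RU^\top\omega)\mid U\in\Omega]\ \ge\ p^2G_j(B).$$

The upper bounds use the random feature argument of Rahimi and Recht (2007), in the following form.

**Lemma 4.** *Let $g$ be a random function on a subset of a ball of radius $W$ in $\mathbb R^m$. Suppose $|g|\le K$, and that the Lipschitz constant of $g$ has mean at most $K'$. For $0<\varepsilon\le K$ there are at most $Cm(K/\varepsilon)^2\log(2+WK'/\varepsilon)$ realizations of $g$ whose average is everywhere within $\varepsilon$ of $Eg$.*

## 3 Examples

**Example 1. (Linear portfolios)** For the event $u\cdot X>t$, the best mean shift has $M\sim\sqrt{\pi/2}\,t$ as $t\to\infty$ (McLeish (2010), Example 3). For $N\ge C_0d^5$, Proposition 2 gives three ranges.

| Level $t\ge1$ | Order of the minimax value |
|---|---|
| $t\le\sqrt d/(\log N)^2$ | $t$ |
| $\sqrt d/(\log N)^2\le t\le\sqrt d$ | $1+t^{1/2}d^{1/4}/\log N$ |
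| $t\ge\sqrt d$ | $1+\sqrt d/\log N$ |

In the first range, no statistic improves the worst case of the mean shift by more than a constant factor.

**Example 2. (Series systems)** Let $B_r=\{z\in\mathbb R^r:\max_iz_i>t\}$, with $t$ chosen to give a fixed probability $p$. Choose $i$ uniformly and sample $X$ given that the $i$th factor exceeds $t$. This well-known mixture (see Owen, Maximov and Chertkov (2019)) has relative second moment at most $-\log(1-p)/p$, which is near one for small $p$. Exponential families behave very differently.

**Corollary 2.** *For fixed $p\in(0,1)$, $G_2(B_r)\to1/p$ as $r\to\infty$. Consequently, given $\varepsilon>0$, the following holds for every sufficiently large fixed $r$. If $\log N=o(\sqrt d)$, then any statistics $T$ satisfy $M_T(A_U)\ge(1-\varepsilon)/p$ for a proportion of frames tending to one as $d\to\infty$.*

For these events, no exponential family of that size is appreciably better than crude Monte Carlo.

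**Example 3. (Non-normal inputs)** The lower bound $G_2$ extends to other input laws, over a shorter range of $N$. Here (2) is computed with the actual input law and the actual probability of the event.

**Corollary 3.** *Let $W=(W_1,\dots,W_n)$ have i.i.d. components from a fixed law with a bounded density, mean $0$, variance $1$ and a finite fourth moment. Let $B$ be wide, and let $T:\mathbb R^n\to\mathbb R^N$ with $\log N=o(n^{1/8})$. Then*

$$\liminf_{n\to\infty}\ \sup_U M_T(\{U^\top W\in B\})\ge G_2(B),$$

*where $U$ ranges over $n\times r$ frames.*

This covers the standardized g&h law with $g=0.1$ and $h=0.2$ used by McLeish.

## 4 Conclusion

For high-dimensional normal inputs and all rotations of a fixed wide event, the mean shift and the normal family are asymptotically minimax over long ranges of $N$. To improve on the normal family takes stretched-exponentially many parameters. So does bounded relative error for all half-spaces. A sampler of moderate size can do better only by adapting its statistics to the event or by leaving the form (1), as mixtures do.

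The lower bounds concern the variance, which is sensitive to remote tails (Bai, Huang, Lam and Zhao (2021)). We make no claim about the Kullback–Leibler sample size of Chatterjee and Diaconis (2018). The upper bounds count parameters and do not address the cost of drawing from (1).

## References

Atkinson, K. and Han, W. (2012). *Spherical Harmonics and Approximations on the Unit Sphere*. Springer.

Bai, Y., Huang, Z., Lam, H. and Zhao, D. (2021). Over-conservativeness of variance-based efficiency criteria and probabilistic efficiency in rare-event simulation. arXiv:2110.12573.

Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2013). Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. *Ann. Probab.* 41, 2479–2512.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 345–356.

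Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 1099–1135.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 612–625.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 1029–1054.

Glasserman, P. and Wang, Y. (1997). Counterexamples in importance sampling for large deviations probabilities. *Ann. Appl. Probab.* 7, 731–746.

Hsu, D. (2025). Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Li, M., Reimann, H., Schorlepp, T. and Stadler, G. (2026). Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events. arXiv:2610.27434.

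Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Ann. Statist.* 4, 51–67.

McLeish, D. L. (2010). Bounded relative error importance sampling and rare event simulation. *ASTIN Bulletin* 40(1). Numbering follows the preprint of July 13, 2008.

Owen, A. B., Maximov, Y. and Chertkov, M. (2019). Importance sampling the union of rare events with an application to power systems analysis. *Electron. J. Stat.* 13, 231–254.

Paturi, R. (1992). On the degree of polynomials that approximate symmetric Boolean functions. *Proc. 24th STOC*, 468–474.

Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *Adv. Neural Inf. Process. Syst.* 20.

Rauh, J. (2013). Optimally approximating exponential families. *Kybernetika* 49, 199–215.

Razborov, A. A. and Sherstov, A. A. (2010). The sign-rank of AC$^0$. *SIAM J. Comput.* 39, 1833–1855.

Rubinstein, R. Y. and Kroese, D. P. (2004). *The Cross-Entropy Method*. Springer.

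Sadowsky, J. S. and Bucklew, J. A. (1990). On large deviations theory and asymptotically efficient Monte Carlo estimation. *IEEE Trans. Inform. Theory* 36, 579–588.

Wang, Q., Katsevich, A. and Tong, S. (2026). Geometry-informed importance sampling for rare events. arXiv:2610.27442.

## 5 Appendix

We use the following classical facts. In (F1)–(F3), $P$ is a polynomial of degree at most $J$. See Brudnyi and Ganzburg (1973) for (F1), Borwein and Erdélyi (1995) for (F2) and (F3), and Atkinson and Han (2012) for (F4).

- **(F1)** If $|P|\le1$ on a fraction $\kappa$ of a ball in $\mathbb R^r$, then $|P|\le(4r/\kappa)^J$ on the ball.
- **(F2)** (Remez.) If $|P|\le1$ on all but a fraction $\varepsilon\le1/4$ of an interval, then $|P|\le e^{4J\sqrt\varepsilon}$ on the interval.
- **(F3)** (Bernstein and Markov.) If $|P|\le1$ on $[-1,1]$, then $|\frac{d}{d\phi}P(\cos\phi)|\le J$, $|P^{(j)}(0)|\le J^j$, and $|P^{(j)}|\le J^{2j}$ on $[-1,1]$.
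- **(F4)** (Funk–Hecke and Laplace.) Averaging over the unit vectors in $\mathbb R^d$ that have inner product $\tau$ with a given one multiplies spherical harmonics of degree $j$ by $E(\tau+i\sqrt{1-\tau^2}\,\zeta)^j$. Here $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.
- **(F5)** A coordinate of a uniform unit vector in $\mathbb R^m$ exceeds $\delta$ in modulus with probability at most $2e^{-m\delta^2/2}$.

**Proof of Lemma 1.** Put $A=16r/\kappa$, $\gamma=1/(2A)$ and $\delta=\gamma^2/6$. Say that a kernel has *size at most $\sigma$* if it equals $\alpha(U)\cdot\beta(\omega)$ in some Euclidean space, with $\sup|\alpha|\sup|\beta|\le\sigma$. By tensor products, its square then has size at most $\sigma^2$.

*Step 1. If $K$ has size at most $1$ and $1\le J\le cd$, then $E_\rho K$ is within $\gamma^J$ of a polynomial of degree at most $J$ on $|\rho|\le\delta$.*

Take $|\alpha|,|\beta|\le1$. Split $\beta=\beta_{\le}+\beta_{>}$ into spherical harmonics of degrees at most $J$ and greater than $J$. The function $E_\rho[\alpha\cdot\beta_\le]$ is a polynomial of degree at most $J$ in $\rho$, because odd powers of $\sqrt{1-|\rho|^2}$ vanish on averaging over $\pm\omega_\perp$.

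Let $\omega'$ be a conditionally independent copy of $\omega$ given $U$. By Cauchy–Schwarz,

$$|E_\rho[\alpha\cdot\beta_>]|^2\le E_\rho[\beta_>(\omega)\cdot\beta_>(\omega')].$$

The pair $(\omega,\omega')$ is rotation invariant, with inner product $\tau=|\rho|^2+(1-|\rho|^2)\,\omega_\perp\cdot\omega_\perp'$. By (F4), the right side is at most $E\min(1,\tau^2+\zeta^2)^{(J+1)/2}$. By (F5), we have $|\tau|\le2\delta$ and $|\zeta|\le\delta$ except with probability $4e^{-\delta^2(d-r)/2}$. The right side is therefore at most

$$(3\delta)^{J+1}+4e^{-\delta^2(d-r)/2}\le\gamma^{2J}$$

when $c$ is small.

*Step 2. If also $K\ge0$, and $\bar K$ is the average of $E_\rho K$ over $\Lambda$, then*

$$EK\le A^J\bar K+3\cdot2^{-J}.\tag{3}$$

The polynomial of Step 1 has modulus at most $2(\bar K+\gamma^J)$ on half of $\Lambda$. By (F1), it is at most $A^J(\bar K+\gamma^J)$ on the ball. Also $K\le1$, and $P(|U^\top\omega|>\delta)\le2^{-J}$ by (F5) when $c$ is small. Integrating over $\rho$ gives (3).

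*Step 3. Truncation.* Discard a set of frames and a set of unit vectors, each of probability at most $\eta/8$, outside which $a$ and $b$ are bounded. Set $a$ and $b$ to zero on these sets. This does not increase $|L|$. Put

$$\vartheta=8N/\eta,\qquad J=\lceil\log_2(16\vartheta/\eta)\rceil,\qquad\sigma=(2A)^JH,$$

so that $J\le Ck$. Choose $\varepsilon>0$ with $\varepsilon\sup|a|^2\le\sigma^2/2$.

For a positive definite $N\times N$ matrix $S$, write $q(\omega)=b^\top S^{-1}b$. The function

$$\log\det S+\varepsilon\operatorname{tr}S^{-1}+\vartheta E\log(1+q)$$

tends to infinity as any eigenvalue of $S$ tends to $0$ or $\infty$. It therefore has a minimizer. Differentiating with respect to $S^{-1}$ there gives

$$S=\varepsilon I+\vartheta E\frac{bb^\top}{1+q}.\tag{4}$$

Multiply by $S^{-1}$ and take traces. We get $N\ge\vartheta E[q/(1+q)]$, and so $P(q>1)\le\eta/4$.

Call a frame *bad* if $a^\top Sa>\sigma^2$, and put

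$$K=1_{\rm bad}(U)\,\frac{L^2}{(a^\top Sa)(1+q)}.$$

Since $L=S^{1/2}a\cdot S^{-1/2}b$, the kernel $K$ is the square of a kernel of size at most $1$. Thus $K\le\sqrt K\le|L|/\sigma$. By (4), the mean of $K$ over $\omega$ is at least $1/(2\vartheta)$ for each bad frame. Now (3) gives

$$P(\text{bad})\le2\vartheta\,(A^JH/\sigma+3\cdot2^{-J})=8\vartheta2^{-J}\le\eta/2.$$

Let $\mathcal U$ consist of the retained frames that are not bad. Let $\mathcal W$ consist of the retained vectors with $q\le1$. The excluded probabilities total at most $\eta$, and $L'$ has size at most $\sigma$. Apply Step 1 with degree $3J$ to $L'/\sigma$ and to its square. The resulting errors are at most $\sigma^i\gamma^{3J}\le\eta H^i$. ∎

**Proof of Lemma 2.** Assume $s_0\ge1$, and let $F_e=\{s:|s|\ge s_0,\ se\in F\}$. By polar coordinates, there is a set $\Gamma'\subset\Gamma$ of at least half the measure of $\Gamma$ on which

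$$\int_{F_e}e^{|s|}ds\le C.$$

Fix $e\in\Gamma'$. Let $I=[0,D]$, or $I=[-D,D]$ in the two-sided case. Note that $D\ge1/c$ is large.

Choose $h$ points $\tau_i\notin F_e$, at least one apart, in $[s_0,s_1-1]$. Here $s_1$ depends only on $B$ and $h$. Interpolating at these points, write

$$P(se)=\ell(s)+S(s)\prod_{i=1}^h(s-\tau_i),$$

where $\ell$ has degree less than $h$ and bounded coefficients. Then $|S|\le C_1$ on $I$, except on the set $F_e\cup[-s_1,s_1]$.

Parametrize $I$ affinely by $\cos\phi$, with $0\le\phi\le\pi$. The exceptional set has bounded length, so it occupies angles of measure $O(D^{-1/2})$. In the two-sided case this improves to $O(1/D)$, because its part outside $[-D/2,D/2]$ has length $O(e^{-D/2})$. In either case the measure is less than $1/(2J)$ when $c$ is small.

By (F3), $|S|$ is at least half its maximum over $I$ on an interval of angles of length $1/(2J)$. Hence $\max_I|S|\le2C_1$. Using (F3) again,

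$$|S^{(j)}(0)|\le2C_1(2\lambda)^j.$$

Let $P_{[j]}$ be the homogeneous part of $P$ of degree $j$. It follows that $|P_{[j]}(e)|$ is at most $C$ for $j\le h$, and at most $C(2\lambda)^{j-h}/(j-h)!$ for $j>h$. Apply (F1) to the set $\{se:0\le s\le1,\ e\in\Gamma'\}$. This extends the bounds to all unit vectors at the cost of a factor $C^j$. Summing over $j>h$ completes the proof. ∎

**Proof of Lemma 3.** Write $\tilde E$ for expectation given $U\in\Omega$, and put $z=RU^\top\omega$. Suppose the product in the lemma is at most $v<\infty$ along a subsequence. Add a constant to $L$, and set $L=0$ for $U\notin\Omega$. We may then assume that the rank is at most $N+2$ and that

$$\tilde Ee^L=1,\qquad\tilde E[e^{-L}1_B(z)]\le v.$$

The vector $z$ is independent of $U$. Its density $\nu$ is proportional to $(1-|z|^2/R^2)_+^{(d-r-2)/2}$. Thus $\nu$ converges pointwise to the standard normal density $\varphi$. For large $d$ we have $\nu\le Ce^{-|z|^2/4}$ everywhere, and $\nu\ge ce^{-|z|^2}$ on $|z|\le R/2$.

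Let $\Lambda=\{\rho:\delta/2\le|\rho|\le\delta,\ \rho/|\rho|\in\Gamma\}$. The fraction of the ball that it fills does not depend on $\delta$, and we take $\delta$ from Lemma 1. Put $D=\delta R$ and $\mu(z)=\tilde E[e^{|L|}\mid z]$. Then

$$\int_{B\cap\{|z|\le D\}}\mu(z)e^{-|z|^2}dz\le C.\tag{5}$$

For large $d$ we have $R\Lambda\subset B$. By (5) and Jensen's inequality, the average of $E_\rho|L|$ over $\Lambda$ is at most $D^2+C\le d$.

Apply Lemma 1 with $H=d$ and $\eta=d^{-3}$. After rescaling, we obtain polynomials of degree $O(\log(Nd))$ such that

$$\tilde E[(L')^i\mid z]=P_i(z)+o(1)\quad\text{uniformly on }|z|\le D.\tag{6}$$

Also $|L'|\le e^{o(\sqrt d)}$.

Let $F$ be the subset of $B\cap\{|z|\le D\}$ on which $\mu(z)>Ke^{2|z|^2}$. For a large constant $K$, (5) gives $\int_Fe^{|z|}dz\le1$. Since $\cosh\sqrt x$ is convex, $\tilde E[|L|^i\mid z]\le(\log2\mu(z))^i$ for $i=1,2$. Therefore a fixed multiple of $P_i$ satisfies Lemma 2 with $h=2i$. The condition on $N$ gives $\lambda\to0$.

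Consequently $|P_i(z)|\le Ce^{|z|}$ for large $d$. Along a further subsequence, $P_1$ converges pointwise to a polynomial $Q$ of degree at most $2$.

For $|z|\le D$, Jensen's inequality and (6) give

$$e^{\pm P_1(z)-o(1)}\le\tilde E[e^{\pm L'}\mid z]\le\tilde E[e^{\pm L}\mid z]+\eta/P(\Omega).$$

By Fatou's lemma, $\int e^Q\varphi\le1$ and $\int_Be^{-Q}\varphi\le v$. Thus $p^2M(Q;B)\le v$, which settles the case $j=2$.

For $j<2$ it remains to show that $\deg Q\le j$. The bound on $P_2$, together with $P(|z|>D)\le e^{-cd}$, gives $E(L')^2=O(1)$. As an integral operator, $L'$ has rank at most $N+2$. Its trace norm is therefore $O(\sqrt{N+2})$.

Fix a unit vector $e\in\mathbb R^r$, and consider the kernels

$$h_1=e\cdot z,\qquad h_2=(e\cdot z)^2-R^2/d.$$

Both have bounded $L^2$ norm. By (F4), $h_l$ acts as a multiple of an isometry on the harmonics of degree $l$, and annihilates the others. That space has dimension of order $d^l$, so $h_l$ has operator norm $O(d^{-l/2})$. Hence, for $j<l\le2$,

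$$|\tilde E[L'h_l]|\le C\sqrt{(N+2)/d^l}\to0.$$

By (6) and dominated convergence, $Q$ is orthogonal in $L^2(\varphi)$ to $(e\cdot z)^2-1$. When $j=0$ it is also orthogonal to $e\cdot z$. Since $e$ is arbitrary, $\deg Q\le j$. ∎

**Proof of Lemma 4.** Take independent copies of $g$. Their average Lipschitz constant is at most $3K'$ with probability at least $2/3$. The domain has an $\varepsilon/(8K')$-net with at most $(1+16WK'/\varepsilon)^m$ points. By Hoeffding's inequality, the stated number of copies gives error at most $\varepsilon/2$ on the whole net with probability at least $2/3$. On the intersection of these two events, the error is at most $\varepsilon$ everywhere. ∎

**Proof of Proposition 1.** *Parts (a)–(c).* The upper bounds follow by taking $T$ to be zero, the linear monomials, or the linear and quadratic monomials.

For the lower bounds, let $v<G_j(B)$. Suppose that, along a subsequence, the frames with $M_T(A_U)<v$ have probability bounded away from zero. The set of pairs $(U,\theta)$ with $M(\theta\cdot T;A_U)<v$ is Borel. By the Jankov–von Neumann selection theorem (Kechris (1995), Theorem 18.1), we can choose such a $\theta(U)$ in a Borel way, on a set $\Omega$ containing almost all these frames. Put

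$$L(U,x)=\theta(U)\cdot T(x)-\log m(\theta(U)).\tag{7}$$

Let $a(R)$ and $b(R)$ be the means of $e^L$ and $e^{-L}1_{A_U}$, given $U\in\Omega$ and $|X|=R$. Then

$$E\sqrt{a(|X|)b(|X|)}\le\sqrt{Ea(|X|)\,Eb(|X|)}\le p\sqrt v.$$

Since $|X|/\sqrt d\to1$ in probability, there are radii $R\sim\sqrt d$ with $a(R)b(R)\le vp^2+o(1)$. The kernels $L(U,R\omega)$ then contradict Lemma 3.

*Part (d).* Fix $\varepsilon>0$ and put $D=2\sqrt d$. Constants may depend on $B$ and $\varepsilon$. We first find an exponential sum

$$P(z)=\sum_lc_le^{a_l\cdot z/D},\qquad|a_l|\le J,\qquad\sum_l|c_l|\le e^{CJ},$$

such that

$$E[e^{P(Z)};|Z|\le D]\le p+\varepsilon,\qquad E[e^{-P(Z)};Z\in B,|Z|\le D]\le p+\varepsilon.\tag{8}$$

For general $B$, approximate a large negative multiple of $1_{B^c}$ by a bounded Lipschitz function $g$, so that both $Ee^{g(Z)}$ and $E[e^{-g(Z)};Z\in B]$ are less than $p+\varepsilon$. As a function of the variables $e^{z_i/D}\in[1/e,e]$, $g$ has Lipschitz constant $O(D)$. Jackson's theorem gives a polynomial in these variables, of degree $J=O(D)$, that is close enough to $g$ for (8). Since it is bounded on a fixed box, its coefficients have absolute sum at most $e^{CJ}$.

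For convex $B$, the boundary is a null set. We can therefore choose finitely many half-spaces $\{u_i\cdot z\ge t_i\}$ containing $B$, with $|u_i|=1$, and a number $\varepsilon'>0$, such that

$$B'=\bigcap_i\{u_i\cdot z\ge t_i-\varepsilon'\}$$

has probability less than $p+\varepsilon/2$. With $\mathrm{Ch}_n$ the Chebyshev polynomial, put

$$P(z)=-\varepsilon''\sum_i\mathrm{Ch}_n\big(2-e^{(u_i\cdot z-t_i)/D}\big)^2\le0.$$

On $B\cap\{|z|\le D\}$, all the arguments lie in $[-1,1]$ for large $d$. Outside $B'$, one of them is at least $1+\varepsilon'/(2D)$. Now use $\mathrm{Ch}_n(1+x)\ge1+n^2x$ for $x\ge0$. Taking $\varepsilon''$ small and then $n=\lceil C\sqrt D\rceil$ gives (8), with $J=2n=O(d^{1/4})$.

To turn $P$ into a family, let $G$ be standard normal in $\mathbb R^d$. For $\xi=x/D$ and $a=Ua_l/J$,

$$e^{a_l\cdot U^\top x/D}=e^{J(|a|^2+|\xi|^2)/2}\,E\cos\big(\sqrt J\,G\cdot(\xi-a)\big).$$

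Choose $l$ with probability proportional to $|c_l|$, and apply Lemma 4 in the variables $(U,\xi)$, with $|\xi|\le1$. We may take $K=e^{CJ}$ and $K'=\sqrt d\,e^{CJ}$. This approximates $P(U^\top x)$ uniformly within $\varepsilon$, using at most $d^2e^{CJ}$ terms.

Each term is a linear combination, with coefficients depending on $U$, of $e^{J|\xi|^2/2}\cos(\sqrt J\,G\cdot\xi)$ and the corresponding sine. Let $T$ list these functions, set to zero for $|x|>D$. For every $U$, (8) gives

$$M_T(A_U)\le p^{-2}\big(e^\varepsilon(p+\varepsilon)+P(|X|>D)\big)^2.$$

The dimension of $T$ is eventually less than $N_d$, and $\varepsilon$ is arbitrary. ∎

**Proof of Proposition 2, lower bound.** All constants are absolute. Put $k=\log N$ and $s=\min(t,\sqrt Y/k)$. Since $M\ge1$, we may assume that $s$ exceeds a large constant. Then $d$ and $k\ge\log d$ are large, and $k\le\sqrt d/s$.

Suppose $M_T(A)<v$ for all $A\in\mathcal H_{d,t}$. We must show that $v\ge cs$, so we may assume $1<v\le s$. Define $L$ by (7), with $u$ uniform, and put $y=t(u\cdot X-t)$.

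*Step 1. Fixing the radius.* Given $y>0$, the variable $|X|^2-t^2$ is a $\chi^2_{d-1}$ variable plus a nonnegative variable of mean at most $2$. It therefore lies in $[d/2,2d]$ with probability at least $1/2$.

Let $p(R)=P(y>0\mid|X|=R)$. By Cauchy–Schwarz, as in the preceding proof, there is an $R$ with $w_0=R^2-t^2\in[d/2,2d]$ such that

$$E[e^L\mid|X|=R]\ E[e^{-L}1_{y>0}\mid|X|=R]\le4v\,p(R)^2.$$

Fix this $R$ and write $X=R\omega$. The largest value of $y$ is $Y_0=t(R-t)$, which lies in $[Y/8,d]$. The density of $y$ is proportional to $e^{-\psi(y)}$, where

$$\psi(y)=-\frac{d-3}{2}\log\Big(1-\frac{2y+y^2/t^2}{w_0}\Big).$$

The function $\psi$ is convex, with $\psi(0)=0$ and $\psi'(0)=\beta\in[1/4,2]$. Hence $\psi(y)\ge\beta y$, and the density is at least $p(R)e^{-\psi}/4$. From $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, we also get

$$\psi(y)\le\min\{d/4,\ 4(y+y^2/t^2)\}\ \ (0\le y\le Y_0/4),\qquad\psi(y)\le\beta y+C\ \ (|y|\le s).\tag{9}$$

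Write $E_y$ for expectation given $y$. After adding a constant to $L$, we have

$$\int_{-Y_0}^{Y_0}e^{-\psi}E_ye^L\,dy\le64v,\qquad\int_0^{Y_0}e^{-\psi}E_ye^{-L}\,dy\le1.\tag{10}$$

*Step 2. Localization.* Let $e$ be a uniform unit vector, and let $u',\omega'$ be uniform unit vectors in $e^\perp$ with $u'\cdot\omega'=\rho$. With $\rho_0=t/R$, put

$$u=\sqrt{\rho_0}\,e+\sqrt{1-\rho_0}\,u',\qquad\omega=\sqrt{\rho_0}\,e+\sqrt{1-\rho_0}\,\omega'.$$

Then $y=Y_0\rho$. By rotation invariance, $(u,\omega)$ has the conditional law given this value of $y$. By Markov's inequality we can fix $e$ so that (10) holds, conditionally on $e$, with both right sides tripled. From now on $E_y$ is also conditional on $e$.

We now have a kernel in $(u',\omega')$ of rank at most $N+2$, in dimension $d-1$. Apply Lemma 1 with $r=1$, $\Lambda=[0,\delta]$ and $\eta=d^{-2}$, and put $\Delta=\delta Y_0$. By (9), (10) and Jensen's inequality, we can take $H=d$.

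Let $L''=L'+\beta y1_{\mathcal R^c}$. There is a polynomial $P$ of degree $J\le Ck$ with $|E_yL''-P(y)|\le1$ for $|y|\le\Delta$. By Jensen's inequality,

$$e^{\pm P(y)-1}\le E_ye^{\pm L}+\eta e^{\pm\beta y}.$$

Since $\psi\ge\beta y$ and $\Delta\le d$, it follows that

$$\int_{-\Delta}^{\Delta}e^{P-\psi}dy\le Cv,\qquad\int_0^\Delta e^{-P-\psi}dy\le C.\tag{11}$$

*Step 3. The polynomial is nearly affine on $[-s,s]$.* By (11) and $v\le s$, we have $|P|\le\psi+s$ on $[0,\Delta]$, outside a set $F$ of length at most $Cse^{-s}<1$. Note that $s^2\le C\Delta/k^2$.

Choose $y_1\in[s,2s]\setminus F$ and $y_2\in[3s,4s]\setminus F$. By (9), $|P(y_i)|\le Cs$. Write

$$P(y)=\ell(y)+(y-y_1)(y-y_2)S(y),$$

with $\ell$ affine. Then $|\ell(y)|\le Cy$ for $y\ge s$. For $y\in[s^2,\Delta]\setminus F$, (9) gives

$$|S(y)|\le C(y^{-1}+t^{-2})\le C/s^2.$$

This set omits at most a fraction $C/k^2$ of $[-s,\Delta]$. Since $J\le Ck$, (F2) gives $|S|\le C/s^2$ on the whole interval. Thus $|P-\ell|\le C$ on $[-s,s]$. By (9),

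$$P(y)-\psi(y)\ge\ell(y)-\beta y-C\qquad(|y|\le s).$$

The second bound in (11) provides $y_0\in[0,1]$ with $P(y_0)\ge-C$. The affine function $\ell(y)-\beta y$ is therefore at least $-C$ at $y_0$, and hence on one of the intervals $[-s,y_0]$ and $[y_0,s]$. The first bound in (11) now gives $Cv\ge c(s-1)$. ∎

**Proof of Proposition 2, upper bound.** For each integer $k\ge2$ we construct one smooth $T$, of dimension at most $d^4e^{Ck}$, that achieves $M\le C\min(t,1+\sqrt Y/k)$ for all $u$ and all $t\ge1$. This suffices, because $N\ge C_0d^5$ allows $k\ge c\log N$.

Put $\tau=\max(t,\sqrt d)$, so that $Y=td/\tau$. Define

$$y=t(u\cdot x-t),\qquad\xi=\frac{x-\tau u}{\sqrt d},\qquad w=\frac{|x|^2+\tau^2-2\tau t}{d}.$$

Then $w-|\xi|^2=2y/Y$. Also $(\xi,w)$ differs from $(x/\sqrt d,|x|^2/d)$ by a vector that depends only on $(u,t)$.

*Step 1. The statistic.* Let $S=e^5-1$. Define a polynomial $F$ of degree $k-1$ by

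$$F(S\sin^2\phi)=\Big(\frac{\sin k\phi}{k\sin\phi}\Big)^2=1-\frac2{k^2}\sum_{i,j=1}^k\sin^2((i-j)\phi).$$

Then

$$0\le F(s)\le1-c\min(1,k^2s)\quad(0\le s\le S),\qquad F(s)\ge1+ck^2|s|\quad(s<0).\tag{12}$$

For the first bound, use the sum when $k\phi\le3$ and the quotient when $3/k<\phi\le\pi/2$. For the second, use the sum with $\phi$ imaginary.

Fix a smooth $g$ with $1_{[-4,4]}\le g\le1_{[-5,5]}$. Put

$$\Psi(\xi,w)=e^wg(w)F(s),\qquad s=e^{w-|\xi|^2}-1=e^{2y/Y}-1.$$

Note that $s\le S$ wherever $g(w)>0$.

The function $\Psi$ is a combination of the functions $g(w)e^{(j+1)w}e^{-j|\xi|^2}$, $0\le j<k$, with coefficients of absolute sum at most $e^{Ck}$. Apply Fourier inversion in $w$, and use $e^{-j|\xi|^2}=E\cos(\sqrt{2j}\,G\cdot\xi)$. This represents $\Psi$ as the mean of a random cosine wave in $(\xi,w)$. The amplitude is at most $K=e^{Ck}$, and the mean Lipschitz constant is at most $\sqrt d\,e^{Ck}$.

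Put $\varepsilon=1/(4\sqrt d)$ and $W=8K+\log(8K^2d)$. Lemma 4 gives an average $\tilde\Psi$ of at most $d^3e^{Ck}$ waves with $|\tilde\Psi-\Psi|\le\varepsilon$ on $\{|w|\le W,\ |\xi|^2\le2W\}$. Everywhere, $|\tilde\Psi-\Psi|\le2K$. Define

$$L=y-h,\qquad8h=y+e^{-w}\big(y^2/Y-y\tilde\Psi\big).$$

Let $T$ list the coordinates $x_i$, together with $e^{-|x|^2/d}$ times each of the following:

- the monomials of degree at most $2$;
- the products of $1,x_1,\dots,x_d$ with the sines and cosines, at the chosen frequencies, of $(x/\sqrt d,|x|^2/d)$.

This list does not depend on $(u,t)$ and has at most $d^4e^{Ck}$ entries. Up to constants, its span contains both $y$ and $L$.

*Step 2. Pointwise bounds.* We claim that

$$e^{-w}|y|\,|\tilde\Psi-\Psi|\le e^{-w}\frac{y^2}{2Y}+1.\tag{13}$$

This is clear if $|y|\ge4KY$. Otherwise $\big|w-|\xi|^2\big|<8K$. If $w>W$, the left side is at most $8K^2de^{-W}\le1$. If $w\le W$, we are in the region where the error is at most $\varepsilon$. Then either $|y|\ge2\varepsilon Y$ and (13) is clear, or $w\ge-1$ and the left side is at most $2e\varepsilon^2Y<1$.

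By (13), $h_--1\le8h\le h_++1$, where

$$h_\pm=y\big(1-g(w)F(s)\big)+(1\pm\tfrac12)e^{-w}y^2/Y.$$

If $y>0$, then $y\le Yw/2$, and so $h_+\le2y$. Thus

$$h\le y+1\qquad(y>0).\tag{14}$$

Put $\kappa=(d/8)(|\xi|^2-4)_+$. For all $x$,

$$h+\kappa\ge c|y|\min(1,k^2|y|/Y)-1.\tag{15}$$

There are four cases.

- If $y>0$, use $s\ge2y/Y$ and (12).
- If $y<0$ and $|w|\le4$, use $g(w)=1$, $|s|\ge c\min(1,|y|/Y)$ and (12).
- If $y<0$ and $w<-4$, then $|y|\ge2Y$, so $h_-\ge(e^4-1)|y|$.
- If $y<0$ and $w>4$, then $h_-\ge-|y|$. Also $|\xi|^2-4\ge2|y|/d$, so $\kappa\ge|y|/4$.

*Step 3. Integration.* Let $E^*$ denote expectation under $N(tu,I)$. Under this law $y=tZ_1$, with $Z_1$ standard normal, and

$$d|\xi|^2\le2d+2Z_1^2+\chi^2_{d-1},$$

where the last variable is independent of $Z_1$. Since $Ee^{\chi^2_{d-1}/8}\le e^{d/4}$, we have $E^*[e^\kappa\mid Z_1]\le2e^{Z_1^2/4}$. Now (15) and (14) give

$$E^*e^{-h}\le\frac Ct\Big(1+\frac{\sqrt Y}{k}\Big),\qquad E^*[e^{h-2y};y>0]\le\frac Ct.$$

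Finally, $e^yf(x)=e^{-t^2/2}f(x-tu)$ and $p\ge ce^{-t^2/2}/t$. Hence

$$M(L;A)\le Ct^2\,E^*e^{-h}\,E^*[e^{h-2y};y>0]\le C(1+\sqrt Y/k).$$

The same calculation with $h=0$ gives $M(y;A)\le Ct$. ∎

**Proof of Corollary 2.** By Hölder's inequality, $\log M(Q;B_r)$ is convex in $Q$. We may therefore average $Q$ over permutations of the coordinates. A symmetric quadratic is a function of the coordinate mean $\bar Z$ and of $\varrho=|Z-\bar Z\mathbf 1|$. With $q=P(Z\in B_r\mid\bar Z,\varrho)$, Cauchy–Schwarz gives

$$G_2(B_r)\ge p^{-2}(E\sqrt q)^2.$$

Let $Z'$ be an independent copy of $Z$, and put

$$Z''=\bar Z\mathbf 1+(\varrho/\varrho')(Z'-\bar Z'\mathbf 1).$$

Given $(\bar Z,\varrho)$, the vector $Z''$ has the same law as $Z$. Hence $E|q-p|\le P(1_{B_r}(Z'')\ne1_{B_r}(Z'))$.

The maxima of $Z''$ and $Z'$ differ by $O_P(\sqrt{\log r/r})$. The maximum of $Z'$ lies within $r^{-1/4}$ of $t$ with probability $O(r^{-1/4}\sqrt{\log r})$. Thus $q\to p$ in probability, and $G_2(B_r)\to1/p$. Since $B_r$ is two-sided for $r\ge2$, Proposition 1 gives the second assertion. ∎

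**Proof of Corollary 3.** Choose $d\to\infty$ with $d^2=o(n)$ and $\log N=o(d^{1/4})$. Let $S\in\mathbb R^d$ consist of the normalized sums of $d$ disjoint blocks of $b=\lfloor n/d\rfloor$ inputs. For a $d\times r$ frame $U$, the event $\{U^\top S\in B\}$ belongs to the class in the corollary.

Under our assumptions, a normalized sum of $b$ inputs has Kullback–Leibler divergence $O(1/b)$ from the standard normal law (Bobkov, Chistyakov and Götze (2013), Theorem 1.1). By Pinsker's inequality, $S$ is within $O(\sqrt{d/b})=o(1)$ of $N(0,I_d)$ in total variation. So $P(U^\top S\in B)\to p$ uniformly in $U$. There is also a set $\mathcal S$, of normal probability $1-o(1)$, on which the density of $S$ is at least $(1-o(1))f$.

Suppose the supremum in the corollary is less than some $v<G_2(B)$ along a subsequence. Define $L(U,W)$ as in (7). Realize $W=\Xi(S,\zeta)$, where $\Xi$ is Borel and $\zeta$ is uniform on $[0,1]$ and independent of $S$. For an independent standard normal $X$, put

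$$\tilde L=1_{\mathcal S}(X)\,L(U,\Xi(X,\zeta)).$$

Then

$$Ee^{\tilde L}\le1+o(1),\qquad E[e^{-\tilde L}1_B(U^\top X)]\le vp^2+o(1).$$

Condition on $(|X|,\zeta)$ in place of $|X|$, as in the proof of Proposition 1. This produces kernels of rank at most $N+1$ that contradict Lemma 3. ∎
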